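# STABILITY OF WARM STARTS AND THE GROUP OF RESTARTS FOR THE TALMAN–VAN DER HEYDEN LINEAR COMPLEMENTARITY ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a Talman–Van der Heyden algorithm, started at a positive point near a nondegenerate solution, stays near that solution. We give a necessary and sufficient condition for every partition of the coordinates and almost every scaling. For the finest partition and almost all data and scalings, we also show that restarts from different points realize every permutation of the solutions of a given index.

## 1. Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP($q,M$) asks for a vector $z$ with

$$(1.1)\qquad s=Mz+q,\qquad s,z\ge 0,\qquad s^Tz=0 .$$

A solution with support $S$ is *nondegenerate* if $s_i>0$ for $i\notin S$ and $\det M_{SS}\ne0$. Such a solution is isolated. Its *index* is the sign of $\det M_{SS}$, the empty determinant being 1.

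The method of Lemke (1965) starts at $z=0$. Talman and Van der Heyden (1981) generalized it to a family of algorithms which start anywhere. The family has one member for each partition of the coordinates into $k$ blocks and each positive scaling vector $f\in R^{n+k}$. They proved convergence from every start for the matrices of Garcia (1973). Jones (1983) enlarged the class of problems covered, and Kremers and Talman (1994) proposed a variant. These results do not say which solution is found, or by what route. Yet a main reason for choosing the start is to exploit a good approximation, as in the Newton method of Josephy (1979).

We therefore ask: *does a run which starts near a solution stay near it?* Theorem 3.1 answers this for positive starts, nondegenerate solutions, every partition and almost every $f$. The answer is yes exactly when the support of the solution is a union of blocks and an explicit auxiliary LCP has only the zero solution. The whole run then stays within a constant multiple of the initial error. Otherwise there are starts arbitrarily close to the solution whose runs leave a fixed neighborhood of it. For $k=n$, the condition holds for all scalings exactly when $M_{SS}$ has no negative principal minor. For $k=1$, it can fail at the interior minimizer of a strictly convex quadratic.

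The difficulty is necessity. The smooth homotopy $t(z-a)+M(z-z^*)=0$ is thrown far from $z^*$ by a negative eigenvalue of $M$, because $t$ passes through all positive values. For a pivoting method the obstructions are isolated lines among exponentially many, and a given path need not meet any of them. An exchange argument (Lemma 2.4) shows that some nearby start always does.

The same lemma has global consequences. Having reached a solution, one may change the start and follow the new path backwards. Take $k=n$ and almost any $(M,q,f)$, with no restriction to a matrix class. We prove that any list of distinct solutions of one index is carried to any other such list of equal length by a single sequence of these restarts (Theorem 4.4). In particular, if all starts yield the same solution, that solution is unique.

Following paths backwards under a changed parameter is an old idea. Shapley (1974) showed that Lemke–Howson paths join equilibria of opposite index, and reported an example of Wilson in which these paths leave some equilibria inaccessible. For games with an arbitrary starting point see von Stengel, van den Elzen and Talman (2002). Balthasar (2010) showed that forward runs from generic starting points can all miss an equilibrium of index $+1$. Our passage from transitivity to the full symmetric group, by way of transpositions, is borrowed from the study of monodromy [see, e.g., Harris (1979)].

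Section 2 describes the movement of the algorithms near a solution. Section 3 characterizes stability, and Section 4 treats restarts. Section 5 discusses the hypotheses.

## 2. Movement of the Algorithms Near a Solution

Let $I_1,\dots,I_k$ partition $N=\{1,\dots,n\}$ and put $J_h=I_h\cup\{n+h\}$. A *start* is a vector $a>0$, and $|\cdot|$ is the maximum norm. The first $n$ columns of the $n\times(n+k)$ matrix $D(a)$ are the unit vectors. Its column $n+h$ equals $-a$ on $I_h$ and zero elsewhere. Define $E$ by $(Es)_i=s_i$ and $(Es)_{n+h}=-\sum_{i\in I_h}s_i$. Consider

$$(2.1)\qquad z=a+D(a)y,\quad s=Mz+q,\quad w=tf+Es,\quad y\ge0,\quad y_{n+h}\le 1\ \ (h\le k).$$

Let $\Gamma(a)$ be the set of solutions $(y,t)$ with $t>0$ such that, for every $j$,

$$(2.2)\qquad (y_j=0,\ w_j\ge0)\quad\text{or}\quad (w_j=0)\quad\text{or}\quad (j>n,\ y_j=1,\ w_j\le0).$$

A *pattern* is a choice of one alternative for each $j$. The points obeying a given pattern form a convex set. Since

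$$(2.3)\qquad \sum_{j\in J_h}w_j=t\sum_{j\in J_h}f_j>0,$$

each $J_h$ contains an index with $w_j>0$ and $y_j=0$. Call an index set *feasible* if it contains no $J_h$. Every $z\ge0$ has exactly one representation $y$ with feasible support, namely

$$(2.4)\qquad y_{n+h}=\max\Big(0,\ \max_{i\in I_h}(1-z_i/a_i)\Big),\qquad y_i=z_i-(1-y_{n+h})a_i\quad(i\in I_h).$$

We may thus write the points of $\Gamma(a)$ as $(z,t)$.

**Definition 2.1.** A point of $\Gamma(a)$ is *regular* if those of the equations $y_j=0$, $y_{n+h}=1$, $w_j=0$ which hold there are linearly independent in $(y,t)$. A start $a$ is regular if all points of $\Gamma(a)$ are.

At a regular point either $n+k$ equations hold and $\Gamma(a)$ is locally straight, or $n+k+1$ hold and two segments meet. In the second case the point is a *position*. For a regular start, $\Gamma(a)$ therefore consists of disjoint loops and paths. These are made up of *lines*, at most one for each pattern. A path ends on an unbounded line or tends to $t=0$, where $z$ solves (1.1).

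The only unbounded line on which $z$ is bounded is the *primary ray*, with $y=0$ and $t$ large. The path beginning with it is the *run* from $a$. This is the algorithm of Talman and Van der Heyden, whose $z^0,t_0,t^+$ are our $a,t,w$. The jumps of their $t_0$ appear here as lines on which $y$ is constant.

A compact arc of regular points *persists*: for all $a'$ near $a$, the set $\Gamma(a')$ contains a nearby arc with the same patterns. Indeed, each vertex solves a linear system of full row rank, whose coefficients are continuous in $a$, and satisfies the remaining inequalities strictly. The segments between vertices are retained by convexity.

**Lemma 2.1.** *For fixed $M$, $q$ and $a$, the start $a$ is regular for almost every $f$.*

*Proof.* Fix some variables $y_j$ at bounds, and fix a set $R$ of indices. Consider $\varphi=-(Es)_R/t$ as a smooth function of $t>0$ and the remaining $y_j$. We have $w_R=t(f_R-\varphi)$. So the equations $w_R=0$ are independent wherever they hold, provided that $f_R$ is a regular value of $\varphi$. Apply Sard's theorem to each of the finitely many choices. ∎

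For the rest of this section, $z^*$ is a nondegenerate solution whose support $S$ is a union of blocks. Put $s^*=Mz^*+q$ and $m=|S|$, and define

$$(2.5)\qquad J=\bigcup_{I_h\subset S}J_h,\qquad A=\big(EMD(z^*)\big)_{JJ}.$$

**Lemma 2.2.** *There are a closed ball $B$ about $z^*$ and positive constants $C,K,\tau_0$, with $C\tau_0$ less than the radius of $B$, such that:*

a. *For any start $a$, a point of the cylinder $B\times(0,\tau_0]$ lies in $\Gamma(a)$ if and only if $z$ vanishes off $S$, $w_J\ge0$ and $y_J^Tw_J=0$. Every such point satisfies $|z-z^*|\le Ct$.*

b. *Let $a$ be regular, $0<\tau\le\tau_0$ and $K|a-z^*|\le\tau$. The run from $a$ reaches the level $t=\tau$, and until it first does so $|z-z^*|\le|a-z^*|$. It crosses that level downwards at a point of $B$ with $y_J=0$.*

*Proof.* Choose $B$ so that on it $z_i>0$ for $i\in S$ and $s_i>0$ for $i\notin S$. For small $\tau_0$, every block $I_h$ outside $S$ has $w_{n+h}<0$ and $w_i>0$, $i\in I_h$, throughout the cylinder. On such a block (2.2) says that $z=0$. On a block inside $S$, (2.4) gives $y_{n+h}<1$. This proves the equivalence in a. The inequalities $w_J\ge0$ bound $|s_S|$ by a multiple of $t$. Since $s_S=M_{SS}(z-z^*)_S$, we get $|z-z^*|\le Ct$. Decrease $\tau_0$ if necessary.

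As long as $y_j=0$ for all $j\in N\cup J$, we have $|z-z^*|\le|a-z^*|$. For large $K$ this implies that $z\in B$, and that $w_j>0$ for all $j\in N\cup J$ when $t\ge\tau$. So these $y_j$ remain zero while $t\ge\tau$. The run cannot end on an unbounded line with $z$ bounded, hence it reaches $t=\tau$. No $w_j$ vanishes there, so $z$ is locally constant and $t$ continues to decrease. ∎

Thus $\Gamma(a)$ can enter the cylinder only through its top, and the part inside depends only on $a_S$.

Let $y^*=y^*(a)$ be the representation (2.4) of $z^*$, and let $P(a)$ be the support of $y^*_J$. For feasible $P\subset J$, the *stratum* $\Sigma_P$ is the set of starts with $P(a)=P$. We have

$$a_i=(z_i^*-y_i^*)/(1-y^*_{n+h})\qquad(i\in I_h\subset S).$$

Hence $\Sigma_\emptyset=\{a:a_S=z^*_S\}$, and $\Sigma_P$ lies in the closure of $\Sigma_{P'}$ whenever $P\subset P'$. The maximal feasible subsets of $J$ have $m$ elements, and their strata are open.

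**Lemma 2.3.** *Let a line of $\Gamma(a)$ tend to $(z^*,0)$, and let $Q$ be the set of $j\in J$ for which its pattern imposes $w_j=0$. Then $Q$ determines the line, is feasible, and contains $P(a)$. If $|P(a)|=m$, there is exactly one such line.*

*Proof.* By Lemma 2.2a, $Q$ determines the pattern, and by (2.3) it is feasible. Along the line $y$ tends to $y^*$ and vanishes on $J\setminus Q$, so $P(a)\subset Q$.

If $|P(a)|=m$, then $Q=P(a)$. The equations $w_Q=0$ determine $s_S$, and hence $z$, as functions of $t$. For small $t$ the representation of this $z$ has support $Q$ in $J$. The remaining $w_j$, $j\in J$, are positive by (2.3). So the line exists. ∎

**Nondegeneracy Assumption 2.1.** Almost every start is regular. For each nondegenerate solution whose support is a union of blocks, the regular starts are dense in every stratum.

For any $M$ and $q$, this assumption holds for almost every $f$. Its first part follows from Lemma 2.1 and Fubini's theorem. For the second, apply the lemma to a countable dense subset of each stratum. We adopt the assumption for the rest of this section.

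Let $\Lambda$ be the solution set of LCP($f_J,A$), which contains $0$. If $\hat a\in\Sigma_\emptyset$, then $w_J=tf_J+Ay_J$ on the part of $\Gamma(\hat a)$ in the cylinder. That part therefore consists of the segments

$$(2.6)\qquad z=z^*+tD(z^*)x,\qquad 0<t\le\tau_0,\qquad x\in\Lambda,$$

where $x$ is extended by zeros. Take $\hat a$ regular. The same equations hold all along a segment (2.6), so it contains no position. Different segments have different patterns, so $\Lambda$ is finite.

By compactness and persistence, $z^*$ has a neighborhood $U$ with the following property. For each start $a\in U$, the set $\Gamma(a)$ meets the top of the cylinder in exactly one point $p_x(a)$ for each $x\in\Lambda$, and crosses it there. As $a\to z^*$, the point $p_x(a)$ tends to the upper end of (2.6).

Suppose now that some elements of $\Lambda$ are *linked* in disjoint pairs, in any manner, and call the others *free*. For a regular $a\in U$, the *route* from a free $x$ follows $\Gamma(a)$ into the cylinder from $p_x(a)$. Whenever it returns to the top at a linked element, it re-enters at the partner of that element. It ends at another free element or at $z^*$. Routes are reversible, and distinct routes are disjoint in $t>0$.

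**Lemma 2.4.** *Let $x^1$ be free and let $\hat a\in\Sigma_\emptyset\cap U$ be regular. In every neighborhood of $\hat a$ there are regular starts $a^1,\dots,a^r$, with $r\le m+1$ and $|P(a^l)|=m$, having the following property. For $l<r$ the route from $x^l$ under $a^l$ ends at a free element $x^{l+1}$, and the route from $x^r$ under $a^r$ ends at $z^*$.*

*Proof.* We prove a more general statement by downward induction on $|P|$:

> If the route from a free $x$ under a regular $a\in\Sigma_P\cap U$ ends at $z^*$, then at most $m-|P|+1$ starts of the required kind, arbitrarily close to $a$, lead from $x$ to $z^*$.

The lemma is the case $P=\emptyset$, by (2.6). For $|P|=m$ the start $a$ itself serves. Let $|P|<m$, and let $Q\supset P$ belong to the last line of the route, as in Lemma 2.3.

*Case 1: $Q\ne P$.* Choose $j\in Q\setminus P$ and a regular $a'\in\Sigma_{P\cup\{j\}}$ close to $a$. The route persists as far as an interior point of its last line. The point $(y^*(a'),0)$ also obeys the pattern of that line, because $P\cup\{j\}\subset Q$. By convexity the last line still reaches $z^*$. The induction hypothesis shows that $m-|P|$ starts suffice.

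*Case 2: $Q=P$.* Choose a regular $b$ with $|P(b)|=m$, so close to $a$ that every route joining two free elements under $a$ persists. If the route from $x$ under $b$ ends at $z^*$, we are done. Otherwise it ends at a free $x'\ne x$.

Consider the route from $x'$ under $a$. It does not end at $x$, whose route goes to $z^*$. Nor does it end at another free element, for it would then do so under $b$ as well. Hence it ends at $z^*$. Its last line differs from that of the route from $x$, so the set $Q'$ of that line differs from $P$. Case 1 applies to $x'$. Together with $b$, at most $m-|P|+1$ starts are used. ∎

## 3. Local Convergence

**Definition 3.1.** A nondegenerate solution $z^*$ is *stable* if, for every $\varepsilon>0$, the run from each regular start sufficiently close to $z^*$ satisfies $|z-z^*|\le\varepsilon$ throughout.

For small $\varepsilon$ such a run must end at $z^*$, since $z$ is bounded along it and $z^*$ is isolated.

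**Theorem 3.1.** *Let $z^*$ be a nondegenerate solution with support $S$, and consider the conditions*

a. *$S$ is a union of blocks;*

b. *LCP($f_J,A$), with $J$ and $A$ as in (2.5), has only the zero solution.*

*If both hold, then $z^*$ is stable, and the runs from all nearby regular starts $a$ stay within a constant multiple of $|a-z^*|$ from $z^*$. Under Assumption 2.1, and so for almost every $f$, both conditions are also necessary for stability.*

*Proof. Sufficiency.* We claim that there is a $K'\ge K$ such that, whenever $0<\tau\le\tau_0$ and $K'|a-z^*|\le\tau$, every point of $\Gamma(a)$ in $B\times\{\tau\}$ has $y_J=0$.

If not, there is a sequence of such points with $y_J\neq0$ and $|a-z^*|/\tau\to0$. By Lemma 2.2a and (2.4), $y_J/\tau$ is bounded, and

$$w_J/\tau=f_J+A(y_J/\tau)+o(1).$$

Every limit point of $y_J/\tau$ solves LCP($f_J,A$) and is therefore zero. So eventually $w_J>0$, which forces $y_J=0$. This proves the claim.

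The case $a=z^*$ is trivial. Otherwise put $\tau=K'|a-z^*|$. By Lemma 2.2b the run enters $B\times(0,\tau]$ at the only point of $\Gamma(a)$ in $B\times\{\tau\}$. It cannot pass that point again, and it cannot leave through the side. Thus $|z-z^*|\le\max(1,CK')\,|a-z^*|$ throughout.

*Necessity of a.* Let $I_h$ contain $i\in S$ and $j\notin S$, so that $c=\sum_{l\in I_h}s^*_l>0$. Suppose that a run stays within a small $\varepsilon$ of $z^*$. It ends at $z^*$, where $z_j=0$, so $y_{n+h}$ moves from 0 to 1. At a point with $y_{n+h}=1/2$ we have $w_{n+h}=0$, that is, $tf_{n+h}=c+O(\varepsilon)$. Since $s_i=O(\varepsilon)$, it follows that $w_i>0$ and $y_i=0$. Then $z_i=a_i/2=z_i^*/2+O(\varepsilon)$, a contradiction for small $\varepsilon$.

*Necessity of b.* Let a hold and let $x^1\in\Lambda$ be nonzero. Apply Lemma 2.4 with no links and with $\hat a$ arbitrarily close to $z^*$. The sequence $x^1,\dots,x^r,z^*$ begins outside the pair $\{0,z^*\}$ and ends inside it. So under one of the starts, say $a$, a nonzero element of $\Lambda$ is joined to $0$ or to $z^*$.

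In either case the route from $0$ under $a$ does not end at $z^*$; in the second case this is because only one line reaches $z^*$. That route therefore ends at some $x\ne0$. By Lemma 2.2b the run from $a$ enters the cylinder at $p_0(a)$, so it passes through $p_x(a)$. The vector $D(z^*)x$ is nonzero because $x$ has feasible support. As $\Lambda$ is finite, (2.6) shows that the run attains a distance from $z^*$ which is bounded below independently of $a$. ∎

For $k=n$ condition a is automatic, and condition b leads to familiar matrices. Recall that a $P_0$-matrix is one whose principal minors are all nonnegative.

**Corollary 3.2.** *Let $k=n$ and let $z^*$ be a nondegenerate solution with support $S$.*

a. *If $M_{SS}$ is a $P_0$-matrix, $z^*$ is stable for every $f$. Otherwise it is unstable for a set of scalings of positive measure.*

b. *If $M_{SS}$ is symmetric, then for almost every $f$ the solution is stable if and only if $M_{SS}$ is positive definite.*

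*Proof.* Put $v_i=x_i-z_i^*x_{n+i}$. Condition b of the theorem fails exactly when some nonzero $v\in R^S$ satisfies

$$(3.1)\qquad -f_i\le(M_{SS}v)_i\le f_{n+i}\qquad(i\in S),$$

with equality on the left when $v_i>0$ and on the right when $v_i<0$. If $T$ is the support of such a $v$, then $M_{TT}+\Delta$ is singular for a positive diagonal $\Delta$. Expanding the determinant shows that this is impossible for a $P_0$-matrix.

Conversely, let $T\subset S$ be minimal with $\det M_{TT}<0$. Then $M_{TT}v=-\lambda v$ for some $\lambda>0$ and $v\ne0$, and by minimality $v$ has support $T$. Put $f_i=f_{n+i}=\lambda|v_i|$ for $i\in T$, and take the other scalings large. Then $v$, extended by zeros, satisfies (3.1). As $M_{TT}$ is nonsingular, a solution exists for all nearby $f$.

Finally, let $M_{SS}$ be symmetric and not positive definite. Being nonsingular, it has a negative eigenvalue. So $v^TM_{SS}v$ has a negative minimum on the polytope $\sum_{i\in S}(f_iv_i^++f_{n+i}v_i^-)\le1$. At a minimizer the multiplier of this constraint is positive, and the optimality conditions say that a positive multiple of $v$ satisfies (3.1). ∎

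For symmetric $M$, $k=n$ and almost every $f$, the stable solutions are thus the nondegenerate local minimizers of $\frac12z^TMz+q^Tz$ on the orthant.

The partition $k=1$ behaves quite differently. By condition a, no solution with both zero and positive coordinates is stable. Condition b can fail even for a positive definite matrix. Take

$$M=\begin{pmatrix}1&-3\\-3&10\end{pmatrix},\qquad q=(-2,5),\qquad z^*=(5,1).$$

For $f=(1,1,1)$, the vector $x=(0,0,1/3)$ solves LCP($f,A$), with $f+Ax=(1/3,8/3,0)$. So $z^*$ is unstable for almost all nearby $f$.

## 4. Restarts

In this section $k=n$, the principal minors of $M$ are nonzero, and all solutions are nondegenerate. We take $f$ to satisfy Assumption 2.1. We also require each solution $v$ of LCP($f_N,M$) to be nondegenerate, with $(Mv)_i\ne f_{n+i}$ for all $i$. Almost every $f$ qualifies.

Condition (2.2) now says that each coordinate is in one of four states:

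$$(4.1)\qquad\begin{array}{ll}
z_i>a_i, & s_i=-tf_i;\\
z_i=a_i, & -tf_i\le s_i\le tf_{n+i};\\
0<z_i<a_i,\quad & s_i=tf_{n+i};\\
z_i=0, & s_i\ge tf_{n+i}.
\end{array}$$

A coordinate is *moving* in the first and third states. It is *at a corner* if it is in the second or fourth state and $s_i$ equals one of its bounds. In all these cases we write $s_i=tu_i$, with $u_i\in\{-f_i,f_{n+i}\}$.

An unbounded line has a direction $(v,\bar t)$ in which $v$ solves LCP($\bar tf_N,M$). The principal minors being nonzero, we may take $\bar t=1$. Conversely, a solution $v$ of LCP($f_N,M$) with support $T$ belongs to exactly one unbounded line for each start. On that line $s_T=-tf_T$. For $i\notin T$, the coordinate $z_i$ equals $a_i$ if $(Mv)_i<f_{n+i}$ and equals $0$ otherwise.

Call these vectors $v$ *rays*, and write $O$ for the primary ray $v=0$. The solutions and the rays together form a finite set $X$ of *ends*, which does not depend on the start.

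A regular start is *admissible* if $a_i\ne z_i$ for all $i$ and all solutions $z$. Almost every start is admissible. By Lemma 2.3 each end then lies on exactly one line, so the paths of $\Gamma(a)$ pair the ends. Denote this involution of $X$ by $\pi_a$. The outcome of the ordinary run is $\pi_a(O)$.

The first and last lines of a path persist along with the rest. At a solution this is because the stratum is open, and at a ray it is because the direction is unchanged. Hence $\pi_a$ is locally constant in $a$.

A *restart* at an end $\xi$ replaces $\xi$ by $\pi_a(\xi)$. It needs no new pivot rule. One sets up the basis of the line incident with $\xi$, increases $t$ from zero or decreases it from infinity, and pivots as usual.

Give a solution the sign of its index, and give a ray with support $T$ the sign of $-\det M_{TT}$. The next lemma is the orientation principle of Shapley (1974) and of Eaves and Scarf (1976).

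**Lemma 4.1.** *Each $\pi_a$ reverses signs.*

*Proof.* At a position $(\bar z,\bar t)$, let $T$ be the set of moving coordinates and let $i$ be at a corner. Eliminating $z_T$ from $s_T=tu_T$ gives, on both incident lines,

$$s_i-tu_i=\sigma(z_i-\bar z_i)+\gamma(t-\bar t),\qquad \sigma=\det M_{T\cup i,T\cup i}/\det M_{TT}.$$

On one line $z_i=\bar z_i$ and the left side has some sign $\epsilon$. On the other the left side vanishes and, by (4.1), $z_i-\bar z_i$ has the same sign $\epsilon$. So $t-\bar t$ has the sign of $\epsilon\gamma$ on the first line and of $-\epsilon\gamma\sigma$ on the second.

Thus $t$ changes direction exactly when the principal minor of the moving coordinates changes sign. A path leaves a solution with $t$ increasing and reaches one with $t$ decreasing, and the reverse holds at a ray. The lemma follows. ∎

**Theorem 4.2.** *In addition to the assumptions of this section, suppose that no two solutions agree in a positive coordinate. Then each solution $z^*$ with $m$ positive coordinates equals $\pi_{a^r}\cdots\pi_{a^1}(O)$ for some $r\le m+1$. The admissible starts $a^l$ may be taken arbitrarily close to $z^*$.*

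*Proof.* Take a regular $\hat a\in\Sigma_\emptyset$ very close to $z^*$. It shares no coordinate with any other solution, so every end other than $z^*$ lies on exactly one line of $\Gamma(\hat a)$.

For $x\in\Lambda$, follow $\Gamma(\hat a)$ out of the cylinder from $p_x(\hat a)$. If this arc returns at $p_{x'}(\hat a)$, link $x$ with $x'$. Otherwise it leads to an end other than $z^*$; declare $x$ free and identify it with that end. By Lemma 2.2b, $0$ is free and is identified with $O$.

All these outer arcs persist. Hence, for starts near $\hat a$, two ends joined by a route are joined by a path of $\Gamma(a)$. Apply Lemma 2.4 with $x^1=0$. The starts it supplies are admissible. ∎

**Corollary 4.3.** *Under the hypotheses of Theorem 4.2:*

a. *If the runs from all admissible starts end at the same solution, there is no other solution.*

b. *Restart repeatedly from $O$, drawing the starts independently from a positive density on the orthant. Between successive visits to $O$, each solution is visited once on average.*

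*Proof.* In case a, every $\pi_a$ interchanges $O$ and the given solution, so these two form the whole orbit of $O$.

In case b, the transition matrix is symmetric because each $\pi_a$ is an involution. The chain is irreducible on the orbit of $O$, because each $\pi_a$ occurs with positive probability. Its stationary distribution is therefore uniform, and the orbit contains all solutions. ∎

We can now determine the group which restarts induce on the ends of either sign.

**Theorem 4.4.** *Let $k=n$. For almost all $(M,q,f)$, the orbit of $O$ contains every solution, and the products of an even number of restarts induce the full symmetric group on its elements of either sign. Consequently, given two equally long lists, each consisting of distinct solutions of one index, a single sequence of starts carries the first list, term by term, to the second.*

*Proof. Step 1: general position.* Fix $f$. For almost every $M$, the principal minors and all determinants

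$$(4.2)\qquad \det\,[\,M_{T\cup i,T}\ \ u_{T\cup i}\,],\qquad i\notin T,\quad u_j\in\{-f_j,f_{n+j}\},$$

are nonzero. Every point of $\Gamma(a)$ with at most one coordinate at a corner is then regular.

Call $(z,t)$ *singular of order $c\ge1$* for $a$ in either of two cases:

- it lies in $\Gamma(a)$ and has $c+1$ coordinates at corners;
- $t=0$ and $z$ is a solution sharing $c$ coordinates with $a$.

A start without singular points is admissible.

By (4.1), the pair $(z,s)$ of a singular point of order $c$ lies in one of finitely many affine spaces of dimension $n-c$. These spaces depend affinely on $a$ and do not depend on $(M,q)$. The data satisfying $s=Mz+q$ for one given pair have codimension $n$. For two pairs with different $z$ they have codimension $2n$. Counting dimensions, we find that almost every $(M,q)$ has the following properties.

i. No rational start has a singular point, since $n-1<n$.

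ii. No start on a segment between two rational starts has a singular point of order $c\ge2$, since $1+(n-2)<n$.

iii. No start on such a segment has two singular points with different $z$, since $1+2(n-1)<2n$.

iv. All solutions are nondegenerate, since $n-1<n$. No two agree in a positive coordinate, since $2n-1<2n$.

Two singular points with the same $z$ and different $t$ are excluded on these segments as well. They have the same $s$, so by (4.1) each $z_i$ equals $0$ or $a_i$. A singular point with $t>0$ fixes the ratio of two nonzero coordinates of $s$, and one with $t=0$ makes a coordinate of $s$ vanish. The two points concern disjoint sets of coordinates. So $(z,s)$ lies in a space of dimension $n-2$, and the count in ii applies.

By Fubini's theorem, almost every $(M,q,f)$ has all these properties and satisfies the hypotheses of Theorem 4.2.

*Step 2: crossing a wall.* Let $a$ lie on a segment between two rational starts. By Step 1 it has at most one singular point, and that point has order one.

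If the singular point has $t>0$, it obeys four patterns. By (4.2) it is not interior to a line, so at most four branches of $\Gamma(a)$ meet there. If it is a solution with $m$ positive coordinates, then $|P(a)|=m-1$. The set $P(a)$ has three feasible supersets, itself included, so by Lemma 2.3 at most three lines meet there.

Let $Y$ consist of the ends whose paths run into the singular point, together with that point if it is a solution. Then $|Y|\le4$. All other ends are paired by paths of regular points, and these paths persist. So for admissible $b$ and $b'$ near $a$, the involutions $\pi_b$ and $\pi_{b'}$ agree outside $Y$ and preserve $Y$. By Lemma 4.1, $Y$ has at most two elements of each sign. Therefore $\pi_{b'}\pi_b$ acts on the ends of either sign as the identity or as a transposition.

*Step 3: the group.* The even products form a group $G$ generated by the elements $\pi_{b'}\pi_b$. By local constancy we may take $b$ and $b'$ rational. Cover the segment between them by finitely many neighborhoods from Step 2, and subdivide it finely at rational points. This writes $\pi_{b'}\pi_b$ as a product of elements of $G$ of the kind found in Step 2.

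Let $X'$ be the set of elements of one sign in the orbit of $O$. By Lemma 4.1, $G$ acts transitively on $X'$. We have just seen that the induced group is generated by transpositions. A transitive group generated by transpositions is the full symmetric group.

The orbit contains all solutions by Theorem 4.2. This proves the assertion for lists of the same index. For lists of opposite index, begin with one arbitrary restart. ∎

## 5. Concluding Comments

The hypothesis on common coordinates in Theorem 4.2 cannot be dropped. Consider

$$s_1=5-z_1,\qquad s_2=20(z_1-z_2-2z_3-4),\qquad s_3=20(z_3-z_1+6).$$

All principal minors are nonzero. The only solutions are $(5,0,0)$ and $(5,1,0)$, and both are nondegenerate. Let $f$ be near $(1,\dots,1)$. Under any admissible start, a path leaving either solution has $z_1=5+tf_1$ or $z_1=5-tf_4$ as long as $t\le4$. At $t=4$, then, $z_1$ would be near 9 or near 1. But

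$$20(z_1-4)\ge s_2\ge-tf_2,\qquad 20(8-z_1)\ge s_2+2s_3\ge-t(f_2+2f_3),$$

which excludes both values. So the path never reaches $t=4$, and it joins the two solutions to each other. No sequence of restarts from $O$ finds either one.

Theorem 4.2 also fails for $k=1$, even on an open set of data. In the example, the two solutions are joined by a bounded nondegenerate path of Lemke's system. Append a fourth coordinate with $s_4=L+z_4$, where $L$ is large. Then $w_5<0$ along this path, so with $y_5=1$ it belongs to $\Gamma(a)$ for every positive start. The same remains true after a small perturbation of the data.

For $k=n$, our results cover the unscaled algorithm $f=(1,\dots,1)$ for almost all $(M,q)$. The equations $w_i=0$ and $w_{n+i}=0$ never hold together, so in Lemma 2.1 it suffices to vary $f$ subject to $f_i=f_{n+i}$. The same variation secures the conditions on rays in Section 4. It amounts to scaling the rows of $(M,q)$, and Fubini's theorem applies.

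We have not bounded the number of pivots in a run, or the number of random restarts needed to meet all solutions. It would be useful to know for which matrices the second number is polynomial in $n$ and the number of ends.
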